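# A SHORT PROOF OF A RISK BOUND FOR COMBINING ESTIMATES OF CONDITIONAL TREATMENT EFFECTS

Claude

*Autonomous unpublished manuscript*

Rolling, Yang, and Velez (2019) combine estimators of a conditional treatment effect by scoring them on matched treatment-control pairs, and they justify a partition-based version of the method by an oracle inequality. This article gives a short, self-contained proof of the inequality as restated below. The assumptions are bounded Lipschitz regression functions, bounded candidates, comparable group sizes, and covariate densities and true and estimated error variances bounded above and away from zero. The candidates need not be smooth. With $p$ covariates and $n_2$ evaluation observations, the remainder due to matching has order $(\log n_2/n_2)^{\min(1,2/p)}$. Gaussian errors are covered with the original likelihood factors. Other error densities satisfying a standard divergence condition are covered when each pair is scored by the density of a difference of two errors. An example shows that the bound can fail without this adjustment.

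## 1. INTRODUCTION

Deciding who should receive a treatment requires knowing how its effect varies with covariates. Many estimators of this conditional effect are available. They are hard to compare on data because no unit is observed both with and without the treatment (Holland, 1986).

Rolling and Yang (2014) approach this problem by dividing the covariate space into cells and matching a treated unit with a control in each cell. Rolling (2014) and Rolling, Yang, and Velez (2019; hereafter RYV) use such pairs to combine estimators, in a method called Treatment Effect Estimation by Mixing (TEEM). Later work includes jackknife averaging of linear models (Shi, Zhang, and Zhong, 2023), Q-aggregation with a doubly robust loss (Lan and Syrgkanis, 2023), and goodness-of-fit testing by matching (Liu, Cui, and Yang, 2026). These later articles analyze other procedures, and I know of no second proof of the bound for TEEM.

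That bound is Theorem 1 in the online supplement to RYV. It concerns the partition-based algorithm $\mathrm{TEEM}_A$ and has the form

$$
E\|\Delta-\overline\Delta\|_2^2\le C\left\{\lambda^{1/p}+\min_j\left[\lambda\log\frac1{\omega_j}+R_j\right]\right\},\qquad \lambda=\frac{\log n_2}{n_2}. \tag{1}
$$

Here $\Delta$ is the treatment effect function and $\overline\Delta$ is the combined estimator. Candidate $j$ has prior weight $\omega_j$, and $R_j$ is its risk for estimating $\Delta$ and the error standard deviations.

I could not consult the theoretical section of the supplement. The form (1), the details of the algorithm, and the regularity conditions rest on the description in the published article and on my recollection of the version in Rolling (2014). For this reason the theorem below allows any cell width and a broad class of pairing rules, and Section 4.4 covers several variants of the statement.

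Three observations keep the proof short.

1. The estimate in each cell is compared with the exact mean of that cell's paired difference. One Lipschitz inequality then controls both the matching bias and the discretization error, and it enters only through its square.
2. Given the cell memberships, the matched units form a stratified sample. A candidate's errors at these units therefore integrate directly to its $L_2$ risk, without any smoothness of the candidate or approximation of sums by integrals.
3. Unmatched cells are charged by their expected mass. There is no need to work on an event on which all cells are filled.

The proof uses no lemma from the literature on model combination, and its only deviation bound is Chebyshev's inequality. It also improves the exponent $1/p$ in (1) to $\min(1,2/p)$.

The individual tools are not new. Telescoping the predictive densities of a mixture goes back to Barron (1987); see also Catoni (2004). Its use for regression, with the Hellinger distance converting divergence into squared error, is due to Yang (2001, 2004) and is the idea behind TEEM itself. Sampling one point per cell is familiar from numerical integration (Haber, 1966). Empty cells are handled as in the usual analysis of partitioning estimates (Györfi, Kohler, Krzyżak, and Walk, 2002, Ch. 4).

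Section 2 sets out the model and Section 3 the algorithm. Section 4 states and proves the bound. Section 5 gives two examples that mark its limits, and Section 6 concludes.

## 2. FRAMEWORK

As in RYV, the observations satisfy

$$
Y_i=f_{T_i}(\mathbf U_i)+\sigma_{T_i}(\mathbf U_i)\varepsilon_i,\qquad 1\le i\le n, \tag{2}
$$

with treatment labels $T_i\in\{t,c\}$ and covariates $\mathbf U_i\in[0,1]^p$. The errors are i.i.d. and independent of all labels and covariates. They have a known density $\phi$ with mean zero and variance one.

The target is $\Delta=f_t-f_c$, which is the conditional average treatment effect when assignment is unconfounded. Loss is measured by $\|f\|_2^2=\int f^2\,dP_{\mathbf U}$, where $P_{\mathbf U}$ is the covariate distribution.

There are $J$ candidate procedures, with prior weights $\omega_j>0$ that sum to one. From a training sample, procedure $j$ produces functions $\widehat\Delta_j$, $\hat\sigma_{t,j}$, and $\hat\sigma_{c,j}$. Its risk is

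$$
R_j=E\left\{\|\Delta-\widehat\Delta_j\|_2^2+\|\sigma_t-\hat\sigma_{t,j}\|_2^2+\|\sigma_c-\hat\sigma_{c,j}\|_2^2\right\}.
$$

Write $\phi_{\mu,s}(y)=s^{-1}\phi((y-\mu)/s)$. For $\theta=(\mu,s,s')$, let $q_\theta$ be the density of

$$
\mu+s\varepsilon_1-s'\varepsilon_2 .
$$

This is the density of a treated response minus a control response. When $\phi$ is Gaussian,

$$
q_\theta=\phi_{\mu,r},\qquad r=(s^2+s'^2)^{1/2}, \tag{3}
$$

which is the likelihood factor in equation (6) of RYV. For other error densities (3) need not hold, a point taken up in Remark 2 and Section 5.

Finally, $D(q\|g)=\int q\log(q/g)$ denotes Kullback–Leibler divergence. It is additive over independent coordinates, and it cannot increase when the same map is applied to both random variables (Kullback and Leibler, 1951).

## 3. THE PARTITION-BASED TEEM ALGORITHM

**Step 1.** Permute the observations uniformly at random. Fit the candidates on the first $n_1$, and keep the remaining $n_2=n-n_1\ge2$ for evaluation. Let $n^*$ be the size of the smaller treatment group in the evaluation sample.

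**Step 2.** Partition $[0,1]^p$ into cubes of side $h$. The integer $1/h$ may depend on the permuted treatment labels, but on no other part of the data.

**Step 3.** In each cube containing evaluation units from both groups, choose one treated unit and one control. Number these cubes $C_1,\dots,C_M$. The choices and the numbering may use the units' indices, labels, and cell memberships, as well as independent randomization. For example, one may choose uniformly within each cell and order the pairs by the index of the treated unit.

Let $\mathbf X_m$ and $\mathbf X'_m$ be the covariates of the treated unit and the control in pair $m$. Let $\delta_m$ be the treated response minus the control response.

**Step 4.** Let $q_{m,j}$ be $q_\theta$ at $\theta=(\widehat\Delta_j(\mathbf X_m),\hat\sigma_{t,j}(\mathbf X_m),\hat\sigma_{c,j}(\mathbf X'_m))$. Starting from $W_{1,j}=\omega_j$, define

$$
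g_m=\sum_{k=1}^J W_{m,k}\,q_{m,k},\qquad W_{m+1,j}=W_{m,j}\,\frac{q_{m,j}(\delta_m)}{g_m(\delta_m)}. \tag{4}
$$

Thus $W_{m,j}$ is proportional to $\omega_j\prod_{l<m}q_{l,j}(\delta_l)$.

**Step 5.** On $C_m$, let $\widetilde\Delta$ take the value

$$
d_m=\sum_{j=1}^J W_{m,j}\widehat\Delta_j(\mathbf X_m).
$$

On the union $N$ of the cubes without a pair, let $\widetilde\Delta=0$.

**Step 6.** Carry out Steps 1–5 for $P\ge1$ random permutations, and let $\overline\Delta$ be the average of the resulting functions.

## 4. THE RISK BOUND

### 4.1. Regularity Conditions

**Condition 1 (boundedness).** We have $|f_t|,|f_c|\le A$ and $|\widehat\Delta_j|\le2A$. The true and estimated standard deviations lie in $[\underline\sigma,\overline\sigma]\subset(0,\infty)$.

**Condition 2 (covariates).** Given all the labels, the $\mathbf U_i$ are independent, with law $P_t$ for treated units and $P_c$ for controls. The laws $P_t$, $P_c$, and $P_{\mathbf U}$ have densities on $[0,1]^p$ with values in $[\underline c,\overline c]\subset(0,\infty)$.

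**Condition 3 (smoothness).** The functions $f_t$ and $f_c$ are $L$-Lipschitz for the maximum norm on $[0,1]^p$. Partial derivatives bounded by $L/p$ suffice.

**Condition 4 (error density).** For $\mu,\hat\mu\in[-2A,2A]$ and $s,\hat s\in[\underline\sigma,\overline\sigma]$,

$$
D(\phi_{\mu,s}\|\phi_{\hat\mu,\hat s})\le B\{(\mu-\hat\mu)^2+(s-\hat s)^2\}.
$$

**Condition 5 (group sizes).** For some $a>0$, either the treated fraction of the sample lies in $[a,1-a]$ almost surely, or the labels are i.i.d. with treatment probability in $[a,1-a]$.

Condition 4 is the usual requirement in adaptive regression by mixing (Yang, 2001). The Gaussian density satisfies it with $B=3/(2\underline\sigma^2)$. Indeed, with $x=s/\hat s$, the inequality $-\log x\le1/x-1$ bounds the divergence by

$$
\frac{(\mu-\hat\mu)^2}{2\hat s^2}+\frac{x^2-1}{2}-\log x\le\frac{(\mu-\hat\mu)^2}{2\hat s^2}+(s-\hat s)^2\left(\frac1{2\hat s^2}+\frac1{s\hat s}\right).
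$$

Condition 4 also passes from single responses to paired differences. By the two properties of $D$ stated in Section 2, for parameters in the same ranges,

$$
D(q_\theta\|q_{\hat\theta})\le D(\phi_{\mu,s}\|\phi_{\hat\mu,\hat s})+D(\phi_{0,s'}\|\phi_{0,\hat s'})\le B|\theta-\hat\theta|^2, \tag{5}
$$

where $|\cdot|$ is the Euclidean norm.

### 4.2. The Theorem

**THEOREM 1.** *Assume model (2) and Conditions 1–4, and let $\overline\Delta$ be the estimator of Section 3.*

*(a) For any choice of $h$ in Step 2 and every $j$,*

$$
E\|\Delta-\overline\Delta\|_2^2\le C\left\{Eh^2+Ee^{-\underline c\,n^*h^p}+(Eh^p)\log\frac1{\omega_j}+R_j\right\}, \tag{6}
$$

*where $C$ depends only on $A,L,B,\overline\sigma,\underline c,\overline c$.*

*(b) Assume also Condition 5. Take $h=1$ if $n^*\le1$, and otherwise*

$$
\frac1h=\max\left\{1,\left\lfloor\left(\frac{\underline c\,n^*}{2\log n^*}\right)^{1/p}\right\rfloor\right\}. \tag{7}
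$$

*Then, with $\lambda=(\log n_2)/n_2$ and with $C$ depending also on $a$ and $p$,*

$$
E\|\Delta-\overline\Delta\|_2^2\le C\left\{\lambda^{\min(1,2/p)}+\min_j\left[\lambda\log\frac1{\omega_j}+R_j\right]\right\}. \tag{8}
$$

*In particular, since $\lambda<1$, inequality (1) holds.*

### 4.3. Proof of the Theorem

By convexity of the squared norm, it suffices to treat $P=1$. Fix $j$.

Let $\mathcal F$ be generated by the permutation, the labels, the training sample and fitted candidates, the cell memberships of the evaluation units, and the randomization in Step 3. It determines $h$, the cells $C_m$, and the indices of the paired units. Let $\mathcal G$ be generated by $\mathcal F$ and all the covariates.

The pairs are disjoint and are chosen without reference to their errors. Given $\mathcal G$, the $\delta_m$ are therefore independent, with densities

$$
q_m=q_{(\mu_m,\ \sigma_t(\mathbf X_m),\ \sigma_c(\mathbf X'_m))},\qquad \mu_m=f_t(\mathbf X_m)-f_c(\mathbf X'_m).
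$$

**From estimation to prediction.** Condition 3 gives

$$
|\Delta(\mathbf u)-\mu_m|\le2Lh\qquad\text{for all }\mathbf u\in C_m. \tag{9}
$$

Since $P_{\mathbf U}(C_m)\le\overline c\,h^p$, it follows that

$$
\|\Delta-\widetilde\Delta\|_2^2\le4A^2P_{\mathbf U}(N)+8L^2h^2+2\overline c\,h^p\sum_{m=1}^M(\mu_m-d_m)^2. \tag{10}
$$

Given the permuted labels, any one cube lacks a pair with probability at most $2(1-\underline c\,h^p)^{n^*}$. Hence

$$
EP_{\mathbf U}(N)\le2Ee^{-\underline c\,n^*h^p}. \tag{11}
$$

**From the mixture to one candidate.** The densities $q_m$ and $g_m$ have means $\mu_m$ and $d_m$, and their second moments are at most $v=4A^2+2\overline\sigma^2$. Thus $\int y^2(\sqrt{q_m}+\sqrt{g_m})^2\,dy\le4v$. The Cauchy–Schwarz inequality, followed by $1-x\le-\log x$ at $x=\sqrt{g_m/q_m}$, gives

$$
\begin{aligned}
(\mu_m-d_m)^2&=\left[\int y\,(\sqrt{q_m}+\sqrt{g_m})(\sqrt{q_m}-\sqrt{g_m})\,dy\right]^2\\
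&\le8v\left(1-\int\sqrt{q_mg_m}\right)\le4v\,D(q_m\|g_m).
\end{aligned}
$$

By (4), $\prod_{m}q_{m,j}(\delta_m)/g_m(\delta_m)=W_{M+1,j}/\omega_j\le1/\omega_j$. Therefore

$$
\sum_{m=1}^M\log\frac{q_m(\delta_m)}{g_m(\delta_m)}\le\log\frac1{\omega_j}+\sum_{m=1}^M\log\frac{q_m(\delta_m)}{q_{m,j}(\delta_m)}.
$$

All these logarithms are almost surely finite and are integrable, because the corresponding divergences are bounded by (5) and convexity.

The density $g_m$ is determined by $\mathcal G$ and $\delta_1,\dots,\delta_{m-1}$. Given these, the $m$th term on the left has expectation $D(q_m\|g_m)$. The last two displays thus yield

$$
E\left[\sum_{m=1}^M(\mu_m-d_m)^2\,\Big|\,\mathcal G\right]\le4v\left\{\log\frac1{\omega_j}+\sum_{m=1}^MD(q_m\|q_{m,j})\right\}. \tag{12}
$$

**From one candidate to its risk.** Put $e_t=2(\Delta-\widehat\Delta_j)^2+(\sigma_t-\hat\sigma_{t,j})^2$ and $e_c=(\sigma_c-\hat\sigma_{c,j})^2$. By (5), and by (9) at $\mathbf u=\mathbf X_m$,

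$$
D(q_m\|q_{m,j})\le B\{8L^2h^2+e_t(\mathbf X_m)+e_c(\mathbf X'_m)\}.
$$

Given $\mathcal F$, the functions $e_t$ and $e_c$ are fixed. By Condition 2, $\mathbf X_m$ and $\mathbf X'_m$ then have laws $P_t(\cdot\mid C_m)$ and $P_c(\cdot\mid C_m)$, since $\mathcal F$ reveals only the label and the cell of each evaluation unit.

Each of these laws is at most $\overline c\,\underline c^{-2}h^{-p}$ times the restriction of $P_{\mathbf U}$ to $C_m$. Summing over the disjoint cells and using $Mh^p\le1$ gives

$$
E\left[h^p\sum_{m=1}^MD(q_m\|q_{m,j})\right]\le B\{8L^2Eh^2+2\overline c\,\underline c^{-2}R_j\}. \tag{13}
$$

Take expectations in (10) and insert (11)–(13). This proves (a).

**The cell width.** The size of either group in the evaluation sample is binomial, or is hypergeometric given the original labels. In both cases its mean is at least $an_2$ and its variance is at most its mean. Chebyshev's inequality gives

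$$
\Pr(n^*<an_2/2)\le8/(an_2).
$$

On this event, bound each of $h^2$, $h^p$, and $e^{-\underline c\,n^*h^p}$ by one. Off this event, once $n_2$ exceeds a constant depending on $a$ and $\underline c$, the quantity inside the floor in (7) is at least one. Then

$$
\frac{2\log n^*}{\underline c\,n^*}\le h^p\le\frac{2^{p+2}}{a\underline c}\,\lambda,\qquad\text{so}\qquad e^{-\underline c\,n^*h^p}\le(n^*)^{-2}\le\frac4{(an_2)^2}.
$$

Substituting in (6) gives (8). The remaining bounded range of $n_2$ is covered by enlarging $C$, since the loss never exceeds $16A^2$. ∎

### 4.4. Remarks

**Remark 1 (rates).** Suppose the prior weights are fixed and $n_2\to\infty$. Then (8) gives consistency whenever some $R_j\to0$. For $p\le2$, the risk is within a constant factor of $\min_jR_j+\lambda$. RYV report a nearly best rate for $p=1$, so this extends their conclusion to two covariates.

For $p\ge2$ the exponent $2/p$ cannot be improved. Take $P=1$, uniform covariates, $\Delta(\mathbf u)=u_1$, and a single, exactly correct candidate. Every function that is constant on cells has loss at least $h^2/12$, and (7) gives $h\ge\lambda^{1/p}$ for $n_2\ge4$.

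**Remark 2 (assuming $\phi$ for the paired differences).** The proof uses only three facts about $q_\theta$: its first two moments, the bound $B|\theta-\hat\theta|^2$ in (5), and its being the conditional density of $\delta_m$.

For any $\phi$ satisfying Condition 4, the family $\phi_{\mu,r}$ has the same first two moments as $q_\theta$. Rescaling by $\sqrt2$ gives

$$
D(\phi_{\mu,r}\|\phi_{\hat\mu,\hat r})\le\tfrac B2\{(\mu-\hat\mu)^2+(r-\hat r)^2\}\le B|\theta-\hat\theta|^2. \tag{14}
$$

Suppose, then, that the error assumption is placed on the standardized paired differences, taking them to be i.i.d. with density $\phi$ given $\mathcal G$. Theorem 1 and its proof hold unchanged with RYV's factors $\phi_{\mu,r}$.

**Remark 3 (other forms of the variance terms).** Under Condition 1, squared errors of standard deviations and of variances are equivalent up to constants. Either may be used in $R_j$.

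Suppose in addition that $\phi$ is Gaussian and that $\sigma_c$ and $\hat\sigma_{c,j}$ are $L$-Lipschitz, for example constant. Moving $\mathbf X'_m$ to $\mathbf X_m$ changes each of $r$ and $\hat r$ in (14) by at most $Lh$. The two variance terms in $R_j$ can then be replaced by the single squared $L_2$ risk for estimating $(\sigma_t^2+\sigma_c^2)^{1/2}$.

**Remark 4 (estimates that vary within cells).** The theorem remains true if Step 5 returns $d_m(\mathbf u)=\sum_jW_{m,j}\widehat\Delta_j(\mathbf u)$ for $\mathbf u\in C_m$. Given $\mathcal F$, the point $\mathbf X_m$ is independent of the weights $W_{m,j}$ and has density at least $\underline c/(\overline c\,h^p)$ on $C_m$. Hence

$$
E\left[\int_{C_m}\{\Delta(\mathbf u)-d_m(\mathbf u)\}^2\,dP_{\mathbf U}\,\Big|\,\mathcal F\right]\le\frac{\overline c^{\,2}}{\underline c}\,h^p\,E\left[\{\Delta(\mathbf X_m)-d_m\}^2\mid\mathcal F\right].
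$$

With (9), this gives (10) in expectation with other constants. The rest of the proof is the same.

## 5. TWO EXAMPLES

Theorem 1 scores pairs by $q_\theta$ and includes variance estimation in $R_j$. Neither feature can be dropped in general. This section is not needed for the proof of the theorem.

**PROPOSITION 2.** *Let the covariates be uniform, and let the labels be fair coin tosses independent of them. Take $f_t=f_c=0$, $\sigma_t=\sigma_c=\sqrt2$, $J=2$, equal prior weights, and $h$ as in (7). In each case below there are constant candidates such that Conditions 1–5 hold and $\liminf_{n_2\to\infty}E\|\Delta-\overline\Delta\|_2^2>0$.*

*(a) The errors are Laplace, Step 4 uses $\phi_{\mu,r}$ in place of $q_\theta$, and $R_1=0$.*

*(b) The errors are Gaussian and $\widehat\Delta_1=\Delta$.*

**Proof.** Take $\widehat\Delta_1=0$ and $\widehat\Delta_2=\tau>0$. Given $\mathcal G$, the $\delta_m$ are i.i.d. with a fixed law. Let $\ell_j$ be the expected negative logarithm of candidate $j$'s likelihood factor.

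Suppose that $\ell_2<\ell_1$. Along an infinite sequence of such differences, the strong law of large numbers gives $W_{m,2}\to1$, and so $w_m=EW_{m,2}\to1$. The bounds on cells in Section 4.3 give $Eh^p\to0$ and $E(Mh^p)=1-EP_{\mathbf U}(N)\to1$. Therefore

$$
E\int\overline\Delta\,dP_{\mathbf U}=\tau\,E\left[h^p\sum_{m=1}^Mw_m\right]\longrightarrow\tau.
$$

By Jensen's inequality, the lower limit of the risk is at least $\tau^2$. It remains to arrange $\ell_2<\ell_1$.

(a) For the unit-variance Laplace density, put $z=\sqrt2\,|\mu|$. Then

$$
D(\phi\|\phi_{\mu,s})=\log s+\frac{z+e^{-z}}s-1\le\frac{(s-1)^2+\mu^2}{s},
$$

and Condition 4 follows by a change of location and scale.

The difference $\delta_m$ has density $(1+|y|)e^{-|y|}/4$, so $E|\delta_m|=3/2$. A candidate $(\mu,s,s)$ has

$$
\ell=\log(2s)+E|\delta_m-\mu|/s.
$$

At $\mu=0$ this is uniquely minimized by $s=3/2$, which differs from the true value $\sqrt2$. Let candidate 1 be the truth $(0,\sqrt2,\sqrt2)$, and let candidate 2 be $(\tau,3/2,3/2)$. By continuity, $\ell_2<\ell_1$ for small $\tau>0$.

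(b) Here $\delta_m\sim N(0,4)$. For the candidates $(0,2\sqrt2,2\sqrt2)$ and $(1,\sqrt2,\sqrt2)$,

$$
\ell_1-\ell_2=\left(\log4+\tfrac18\right)-\left(\log2+\tfrac58\right)=\log2-\tfrac12>0.\qquad∎
$$

Part (a) shows that, under model (2), inequality (1) cannot hold with the factors $\phi_{\mu,r}$ for every $\phi$ satisfying Condition 4. Part (b) shows that a consistent estimator of $\Delta$ among the candidates does not by itself make the combination consistent when each candidate supplies its own variance estimates.

## 6. CONCLUSION

In each cell, partition-based TEEM reports the mean of a predictive density for that cell's paired difference. The squared errors of these means are controlled by a telescoping product of weights. The resulting comparison with one candidate is an average over a stratified sample, so it is bounded by that candidate's risk and the squared cell width. Under Conditions 1–5, these facts give (1), with a better exponent when $p\ge2$ and without smoothness of the candidates or the variance functions.

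The argument relies on disjoint pairs. Like the original theorem, it does not cover the nearest-neighbor version of TEEM, in which one response can enter several pairs.
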